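# How Small Can the Samples Be? The Minimax Bias of Distribution-Free Fair Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated systems often consist of many heterogeneous clients that each hold a few records. This paper determines what heterogeneity costs in fairness when the local samples stay small. We study the *bias* of a learner, meaning the disparity of its predictions after averaging over the training data. Consider $S$ equally weighted clients with $k$ samples each, and $K$ protected groups. Under Equalized Odds, the smallest worst-case bias of an accurate learner has exact order $S^{-k}$ for $k\le 2K$, and it is zero for $k\ge 2K+1$. Under Equality of Opportunity, it has order $1/S$ for $k=1$ and is zero for $k\ge2$. Under sufficiency with at least three groups, no finite $k$ removes it. The lower bounds hold even if all data are pooled. The upper bounds come from a one-round post-processing algorithm. With two groups and five samples per client, its predictions satisfy Equalized Odds exactly, for all client distributions, at the optimal excess risk up to a square-root logarithm.

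## 1 Introduction

Federated learning trains one model on data held by many clients, such as hospitals or phones. The clients serve different populations, and each may hold very little data. Group fairness is nevertheless required on the population as a whole.

Yin et al. (2024) formulated this problem without distributional assumptions and proposed FedFaiREE, which certifies fairness up to a tolerance. Its certificate brackets each local distribution function between adjacent order statistics. The brackets have mean width at least $1/(n_i+1)$, where $n_i$ is the local sample size, and adding clients does not shrink them. Yin et al. also observe that heterogeneity biases a centralized method even when the data are pooled. This leaves two questions. Is such a bias unavoidable for every method? If it can be removed, how many samples does each client need?

We answer both. The bias we study is the disparity of the predictions under the joint law of the training data and the test point. It is the part of the disparity that does not average out when a system is retrained and redeployed. For $S$ equally weighted clients with $k$ samples each, the minimax bias of an accurate learner is as follows.

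| Criterion | Bias of exact order $S^{-k}$ | Bias exactly zero |
|---|---|---|
| Equality of Opportunity | $k=1$ | $k\ge2$ |
| Equalized Odds | $1\le k\le 2K$ | $k\ge 2K+1$ |

Under Equalized Odds, each additional local sample thus gains a factor $S$, until sample number $2K+1$ removes the bias altogether.

The paper makes three contributions. First, we give an algorithm, FedDet, that attains every entry of the table. Above the threshold, its realized disparity and excess risk are also $O(\sqrt{\log n/n})$, where $n=Sk$. Second, we prove matching lower bounds for all learners. Third, we treat unequal weights $\pi_i$ and sizes $n_i$. If no client has exactly $2K$ samples, the minimax Equalized Odds bias has order
$$\sum_{i:\,n_i<2K}\pi_i^{\,n_i+1}.$$
In particular, a single client with fewer than $2K$ samples prevents any accurate learner from having zero bias.

The number $2K$ has a simple origin. The mean output of a learner is a polynomial of degree at most $n_i$ in the distribution of client $i$. Under Equalized Odds, the common gap between the true and false positive rates must vanish whenever the features are uninformative in any one group. For binary features this is one quadratic equation per group, which uses up degree $2K$. One more degree is needed to adapt to the data.

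### 1.1 Additional Related Work

**Finite-sample fairness.** Hardt et al. (2016) introduced the two criteria and their post-processing solution, and Woodworth et al. (2017) studied learning them approximately. High-probability guarantees with a positive tolerance are given by Li et al. (2023), Hou and Zhang (2024) and Yin et al. (2024). Xue and Yu (2026) add differential privacy, for identically distributed servers. The closest zero-bias result is the rank-based post-processing of Chzhen and Schreuder (2022), which achieves demographic parity marginally over an i.i.d. sample. That argument needs the test point to be exchangeable with the data, which fails for heterogeneous clients.

**Few samples from many sources.** The link between unbiased estimation and polynomial degree is due to Halmos (1946). Tian et al. (2017) use the fact that $k$ samples per source reveal only $k$ moments of a population of sources. Garg et al. (2023) separate one from two samples per source in distribution testing. Our averaging step uses the path-counting estimator of Girshick et al. (1946), in the role of a Bernoulli factory (Nacu and Peres, 2005).

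## 2 Preliminaries

A record is $(X,A,Y)$, with features $X$, group $A\in[K]$ for some $K\ge2$, and label $Y\in\{0,1\}$. A *cell* is an event $\{Y=y,A=a\}$, and $\mathbf 1_{y,a}$ is its indicator. A classifier $\phi$ predicts $\hat Y=1$ with probability $\phi(x,a)\in[0,1]$. We are given a fixed real-valued score $f(x,a)$ that is nonconstant in each group.

**Definition 2.1 (Score-based classifier).** A classifier is *score-based* if, in each group, it is a nondecreasing function of the score.

**Definition 2.2 (Disparities).** For a test distribution $P$ with positive cell masses, let $\rho_{y,a}(\phi)=\mathbb E_P[\phi\mid Y=y,A=a]$. The disparities for Equality of Opportunity and Equalized Odds are
$$DEOO(\phi)=\max_{a,b}|\rho_{1,a}-\rho_{1,b}|,\qquad DEO(\phi)=\max_{y,a,b}|\rho_{y,a}-\rho_{y,b}|.$$

**Notation.** We write $D$ for the chosen disparity, and set
$$m=1\ \text{ for } DEOO,\qquad m=2K\ \text{ for } DEO.$$
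The misclassification error is $R(\phi)$. Its infimum over score-based classifiers with $D(\phi)=0$ is $R^*$. When $f$ is the Bayes score, $R^*$ is the fair Bayes risk, by the Neyman–Pearson lemma.

For a signed measure $\mu$, write $\mu(g)=\int g\,d\mu$. Let $\|\mu\|$ be the supremum of $|\mu(\mathbf 1\{f\in I\}\mathbf 1_{y,a})|$ over cells and half-lines $I$. For score-based $\phi$ and $c\in[0,1]$, the identity $\phi-c=(1-c)\phi-c(1-\phi)$ and the layer-cake formula give
$$|\mu((\phi-c)\mathbf 1_{y,a})|\le\|\mu\|. \tag{1}$$

## 3 Enabling Unbiased Fair Federated Learning

We use the mixture model of Yin et al. (2024), with independent clients.

**Assumption 3.1.** Client $i\in[S]$ holds $n_i\ge1$ i.i.d. records from $P_i$, independently of the other clients. The test point is drawn independently from $P=\sum_i\pi_iP_i$. The weights $\pi_i>0$ are known and sum to one.

### 3.1 Problem formulation

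We call $(\pi_i,n_i)_{i\in[S]}$ the *design* and $(P_i)_{i\in[S]}$ the *federation*. The design is *balanced* if $\pi_i=1/S$ and $n_i=k$ for all $i$. Its noise level $\sigma$ is defined by
$$\sigma^2=\sum_i\pi_i^2/n_i .$$
For weights proportional to the sample sizes, $\sigma^2$ is one over the total sample size.

A *learner* is any randomized map from the data of all clients to a classifier $\hat\phi$. Its mean classifier is $\bar\phi=\mathbb E\hat\phi$, and its *bias* is $D(\bar\phi)$. For Equalized Odds, zero bias means precisely that $\hat Y\perp A\mid Y$ under the joint law of the data and the test point.

Fix $0<p\le 1/(4K)$. Let $\mathcal P_p$ be the set of federations whose mixture gives every cell mass at least $p$. Individual clients may lack some cells entirely. The *minimax bias* at accuracy $\epsilon$ is
$$\beta^*(\epsilon)=\inf\Big\{\sup_{\mathcal P_p}D(\bar\phi)\ :\ \text{learners with }\sup_{\mathcal P_p}\,[R(\bar\phi)-R^*]\le\epsilon\Big\}.$$

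FedDet has two parts. The first builds a real-valued candidate whose mean is exactly fair, but which may leave $[0,1]$. The second turns candidates into a genuine classifier without disturbing that fairness.

### 3.2 Candidate construction from independent folds

**Small clients.** Call client $i$ *small* if $n_i\le m$. If there are small clients, replace them all by one virtual client, numbered $0$, with weight $\pi_0=1$ and $n_0=M\ge m+1$ slots. Each slot independently picks small client $i$ with probability $\pi_i$, and is blank with the remaining probability. The picked client supplies its next unused record. If it has none left, the slot stays blank. Blank slots count as the zero measure.

In the *ideal experiment*, small clients have unlimited records. It can be coupled to agree with the real experiment except with probability at most
$$\zeta=\sum_{i:\,n_i\le m}\binom{M}{n_i+1}\pi_i^{\,n_i+1}. \tag{2}$$

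In the rest of this section, sums run over the virtual client and the clients that are not small. Let $\hat P=\sum_i\pi_i\hat P_i$, where $\hat P_i$ is the empirical measure of client $i$. Set
$$\tau^2=\sum_i\frac{\pi_i^2}{n_i}\le1,\qquad \delta=C_K\tau\sqrt{\log(2/\tau)},\qquad \nu=\frac{4\delta}{p},\qquad \kappa=12K\nu,$$
where $C_K\ge2$ is a constant fixed in Lemma A.1. If $\kappa\ge1$, the algorithm returns the constant $1/2$. From now on assume $\kappa<1$.

**Splits.** A *split* shuffles the records of each client independently and cuts out $m+1$ disjoint blocks of size $\lfloor n_i/(m+1)\rfloor$. The fold $Q_j$ is the $\pi$-weighted sum of the empirical measures of the $j$-th blocks, for $j=0,\dots,m$. The split is *good* if $\max_j\|Q_j-\hat P\|\le\delta$, and *bad* otherwise.

**Pilot.** Let $q_{y,a}=Q_0(\mathbf 1_{y,a})$. If some $q_{y,a}<p/2$, the candidate is $V=1/2$. Otherwise, let $\phi_0$ minimize the error under $Q_0$ among score-based classifiers with zero disparity under $Q_0$. This is a linear program in the values at the observed scores. Let $T$ be the common true positive rate of $\phi_0$ under $Q_0$.

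**Candidate for Equality of Opportunity.** Put
$$\tilde\phi(x,a)=T+\frac{Q_1(\mathbf 1_{1,a})\,\phi_0(x,a)-Q_1(\phi_0\mathbf 1_{1,a})}{q_{1,a}},\qquad V=\frac{\tilde\phi+2\nu}{1+4\nu}. \tag{3}$$

**Candidate for Equalized Odds.** Let $F$ be the common false positive rate of $\phi_0$ under $Q_0$. Put $J=T-F$ and $c=(T+F)/2$. Optimality gives $J\ge0$, since otherwise the constant $T$ would have smaller error.

If $J\le\kappa$, set $V=c$. Otherwise, relabel $Q_1,\dots,Q_{2K}$ as $Q_{y,a}$, one for each cell, and define
$$s=\frac{\phi_0-F}{J},\qquad U_{y,a}=\frac{Q_{y,a}(\mathbf 1_{y,a})}{q_{y,a}},\qquad W_{y,a}=\frac{Q_{y,a}(s\mathbf 1_{y,a})}{q_{y,a}}.$$
With the determinants $\Delta_a=U_{0,a}W_{1,a}-U_{1,a}W_{0,a}$ and $\eta=\kappa/J$, put
$$\tilde\phi(x,a)=F+J\,U_{1,a}\big(U_{0,a}\,s(x,a)-W_{0,a}\big)\prod_{b\ne a}\Delta_b,\qquad V=\eta c+(1-\eta)\tilde\phi. \tag{4}$$
Each group is rescaled by the determinants of the other groups. This equalizes the rates without dividing by any quantity outside the pilot fold.

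**Proposition 3.2.** In the ideal experiment, $D(\mathbb EV)=0$ for every federation whose mixture has positive cell masses.

**Proposition 3.3.** Every candidate satisfies $|V|\le\delta^{-2K}$. On a good split, $0\le V\le1$. If in addition the federation is in $\mathcal P_p$ and $\|\hat P-P\|\le\delta$, then $D(V)\le4\kappa$ and $R(V)\le R^*+3\kappa$.

### 3.3 Combining the candidates

Clipping the bad candidates or discarding them would create bias. We instead use the fact that bad splits are rare for *every* dataset.

Let $L=\lceil3\delta^{-2K-1}\rceil$. Draw independent splits and run a walk from $0$ that moves $+1$ after a good split and $-L$ after a bad one. Stop when it first reaches $L$. Suppose this takes $N$ splits, of which $N_b$ are bad. Let $V_g$ and $V_b$ be the averages of the good and the bad candidates, with an empty average read as zero. Define
$$\omega=\frac{2N_b}{N-1},\qquad \bar V=(1-\omega)V_g+\omega V_b,\qquad \hat\phi=\frac{\bar V+\delta}{1+2\delta}. \tag{5}$$

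**Proposition 3.4.** For every dataset, $\mathbb E[N\mid\text{data}]\le2L$ and $\mathbb E[\bar V\mid\text{data}]=\mathbb E[V\mid\text{data}]$. Moreover, $0\le\hat\phi\le1$ and $|\hat\phi-V_g|\le2\delta$ on every terminating run.

**Algorithm 1: FedDet**

*Input:* score $f$, weights $\pi$, parameters $p$ and $M$.

1. **Client side.** Each client sends its triples (score, group, label).
2. **Server side.** Merge the small clients into the virtual client.
3. Draw splits until the walk reaches $L$, computing a candidate by (3) or (4) for each.
4. Return $\hat\phi$ from (5).

For quantized scores, a histogram from each client suffices. For fixed $K$, the expected number of linear programs is polynomial in $1/\tau$.

## 4 Theoretical Guarantees

**Theorem 4.1 (Upper bound).** Under Assumption 3.1, for either criterion, FedDet has the following properties.

1. Its bias is at most $2\zeta$ for every federation whose mixture has positive cell masses. In particular, the bias is zero if every $n_i\ge m+1$.
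2. For every federation in $\mathcal P_p$, with probability at least $1-\tau-\zeta$,
$$\max\{D(\hat\phi),\ R(\hat\phi)-R^*\}\le5\kappa=\frac{240KC_K}{p}\,\tau\sqrt{\log(2/\tau)}.$$

Without small clients, $\zeta=0$ and $\tau=\sigma$. Part 2 is then a tolerance guarantee of the kind given by FedFaiREE, and the tolerance tends to zero with the local sample sizes held fixed.

**Theorem 4.2 (Lower bound).** There are positive constants $\epsilon_0,c_0,S_0$, depending only on $K$, with the following property. Suppose a learner has expected excess risk at most $\epsilon_0$ and bias at most $\beta$ throughout $\mathcal P_p$.

1. For Equalized Odds and every design, $\displaystyle\beta\ge c_0\sum_{i:\,n_i<2K}\pi_i^{\,n_i+1}$.
2. For either criterion and the balanced design with $k=m$ and $S\ge S_0$, we have $\beta\ge c_0S^{-m}$.

The two theorems combine into the main result.

**Theorem 4.3 (Minimax bias).** Fix $K$, $p$ and $0<\epsilon\le\epsilon_0$. There are $\sigma_0,C>0$ such that the following hold whenever $\sigma\le\sigma_0$.

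1. For either criterion and a balanced design,
$$c_0S^{-k}\le\beta^*(\epsilon)\le CS^{-k}\quad\text{if }k\le m,\qquad\qquad \beta^*(\epsilon)=0\quad\text{if }k\ge m+1.$$
2. For Equalized Odds and any design,
$$c_0\sum_{i:\,n_i<2K}\pi_i^{\,n_i+1}\ \le\ \beta^*(\epsilon)\ \le\ C\sum_{i:\,n_i\le2K}\pi_i^{\,n_i+1}.$$

The excess risk in Theorem 4.1 is also essentially optimal.

**Theorem 4.4 (Excess risk).** For every design and either criterion, every learner has worst-case expected excess risk at least $\sigma/13$ over $\mathcal P_p$. For Equalized Odds, there are designs with all $n_i\ge2K+1$ and $\sigma\to0$ on which every zero-bias learner has worst-case expected excess risk at least $c\,\sigma\sqrt{\log(1/\sigma)}$, for an absolute constant $c>0$.

For Equalized Odds, the logarithm therefore cannot be removed from a bound stated in terms of $\sigma$ alone.

## 5 Extension to Different Scenarios

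### 5.1 Label shift and Predictive Equality

Both disparities depend on the test distribution only through the law of $X$ given $(Y,A)$. The bias and disparity bounds of Theorem 4.1 therefore survive any test-time change of the cell masses that keeps them positive. Exchanging the two labels and negating the score turns Equality of Opportunity into Predictive Equality, so the results with $m=1$ hold for that criterion too.

### 5.2 Sufficiency

Sufficiency asks that $Y\perp A\mid\hat Y$. Benger and Ligett (2026) study its population version. Define the sufficiency bias of a learner as
$$\max_{\hat y,a,b}\big|\mathbb P(Y=1\mid\hat Y=\hat y,A=a)-\mathbb P(Y=1\mid\hat Y=\hat y,A=b)\big|.$$
Here $\mathbb P$ includes the training data, and null conditioning events are omitted.

**Theorem 5.1.** Let $K\ge3$ and $X\in\{0,1\}$, and let $\mathcal O$ be any nonempty open set of distributions of $(X,A,Y)$. There is $c>0$ such that, for every design, every learner and every client $i$, some federation with all $P_j\in\mathcal O$ has sufficiency bias at least $(c\pi_i)^{2n_i+2}$.

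No finite sample size removes this bias, even on a set $\mathcal O$ where every distribution admits an exactly sufficient classifier.

## 6 Conclusion

Heterogeneity imposes a bias on every accurate learner until the local samples reach a sharp threshold. The threshold is two for Equality of Opportunity and $2K+1$ for Equalized Odds. Below it, the minimax bias of a balanced federation has order $S^{-k}$.

Zero bias is a statement about the joint law. The disparity of one fitted classifier is controlled separately, by Theorem 4.1(2). The results are theoretical, and we have not optimized the constants or the number of splits. Open questions include the dependence of $\beta^*$ on $\epsilon$, the exact contribution of clients with $n_i=2K$ in unbalanced designs, and the exact exponent for sufficiency.

## A Proofs

### A.1 Proof of Proposition 3.2

Fix the shuffles, which are independent of the records. In the ideal experiment the folds are then independent, and each has mean $P$. Condition on the pilot fold. Constant candidates have zero disparity. In the other cases $V$ is an affine function of $\tilde\phi$ with pilot-measurable coefficients, so it suffices to treat $\tilde\phi$. Write $\bar U_{y,a}=P(\mathbf 1_{y,a})/q_{y,a}$.

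In (3), the conditional mean of $\tilde\phi$ is $T+\bar U_{1,a}(\phi_0-\rho_{1,a}(\phi_0))$. Its true positive rate is $T$ in every group.

In (4), every monomial uses each fold at most once. Taking the conditional mean thus replaces $U_{y,a}$ by $\bar U_{y,a}$ and $W_{y,a}$ by $\bar U_{y,a}\rho_{y,a}(s)$. The result is
$$F+J\,\bar U_{0,a}\bar U_{1,a}\big(s-\rho_{0,a}(s)\big)\prod_{b\ne a}\bar\Delta_b,\qquad \bar\Delta_b=\bar U_{0,b}\bar U_{1,b}\big(\rho_{1,b}(s)-\rho_{0,b}(s)\big).$$
Its rate in cell $(y,a)$ is $F+yJ\prod_b\bar\Delta_b$, which does not depend on $a$. Averaging over the pilot and the shuffles preserves these equalities. ∎

### A.2 Proof of Proposition 3.3

**Crude bound.** Every fold has mass at most $2$, and $4/p=\kappa/(12K\delta)$. In (4) we have $|s|\le1/J\le1/\kappa$, so $|U_{y,a}|$ and $|W_{y,a}|$ are at most $1/(2\delta)$. Hence $|V|\le1+(\delta^{-2}/2)^K$. In (3), $|V|\le2+1/\delta$. Both bounds are at most $\delta^{-2K}$, since $\kappa<1$ forces $\delta<1/96$.

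**Range on a good split.** Here $\|Q_j-Q_0\|\le2\delta$. For (3), write
$$\tilde\phi-\phi_0=\frac{(Q_1-Q_0)(\mathbf 1_{1,a})}{q_{1,a}}(\phi_0-T)-\frac{(Q_1-Q_0)((\phi_0-T)\mathbf 1_{1,a})}{q_{1,a}}.$$
By (1), this has absolute value at most $2\nu$. Therefore $V\in[0,1]$ and $|V-\phi_0|\le4\nu$.

For (4), put $\xi=\nu/J=\eta/(12K)$. By (1), $|U_{y,a}-1|\le\xi$ and $|W_{y,a}-y|\le\xi$. Hence $|\Delta_b-1|\le3\xi+2\xi^2\le e^{3\xi}-1$. With $\Pi_a=U_{1,a}\prod_{b\ne a}\Delta_b$,
$$\tilde\phi-\phi_0=(\phi_0-F)(\Pi_aU_{0,a}-1)-J\,\Pi_aW_{0,a}.$$
The two error factors satisfy
$$|\Pi_aU_{0,a}-1|+|\Pi_aW_{0,a}|\le e^{(3K-1)\xi}-1+\xi e^{(3K-2)\xi}\le e^{3K\xi}-1\le\eta/2.$$
Since $\max\{|\phi_0-F|,J\}\le\phi_0+T$, we obtain $\tilde\phi\ge-\eta T/2\ge-\eta c$, and so $V\ge0$. The same maximum is at most $(1-\phi_0)+(1-F)$. This gives $1-\tilde\phi\ge-\eta(1-c)$, and so $V\le1$.

**Accuracy.** Under the additional hypotheses, $\|Q_0-P\|\le2\delta$, so every $q_{y,a}\ge p/2$. By (1), the rates of a score-based classifier under $Q_0$ and under $P$ differ by at most $\nu$. Its errors differ by at most $4K\delta\le\nu/4$. Let $\phi^*$ be any score-based classifier with $D(\phi^*)=0$.

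*Equality of Opportunity.* Let $T^*$ be the true positive rate of $\phi^*$ under $P$, and $T_a$ its rate under $Q_0$ in group $a$. The classifier $(\phi^*+\nu+T^*-T_a)/(1+2\nu)$ is feasible for the pilot and is within $2\nu$ of $\phi^*$. Thus $R(V)\le R(\phi^*)+7\nu$. Also $D(V)\le10\nu$. Both $7\nu$ and $10\nu$ are below $\kappa$.

*Equalized Odds.* Let $(F^*,T^*)$ be the rates of $\phi^*$. We may assume $T^*\ge F^*$, since otherwise a constant does better. We claim that some classifier feasible for the pilot has $Q_0$-rates within $\nu$ of $(F^*,T^*)$.

If $T^*-F^*\le2\nu$, a constant works. Otherwise, the $Q_0$-rates $(F_a,T_a)$ of $\phi^*$ satisfy $F_a\le F^*+\nu\le T^*-\nu\le T_a$. The point $(F^*+\nu,T^*-\nu)$ then lies in the triangle with vertices $(F_a,F_a)$, $(T_a,T_a)$ and $(F_a,T_a)$. Each group attains it by mixing $\phi^*$ with constants, which proves the claim.

The label masses under $Q_0$ and $P$ differ by at most $2K\delta$ each. Pilot optimality therefore gives
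$$P(Y=1)(1-T)+P(Y=0)F\le R(\phi^*)+\nu+8K\delta\le R(\phi^*)+\kappa.$$

It remains to show that the $P$-rates of $V$ are within $2\kappa$ of $(F,T)$. This is clear if $V=c$. Otherwise $|\rho_{y,a}(s)-y|\le\xi$, and
$$|\rho_{y,a}(\tilde\phi)-F-yJ|=J\,\big|\Pi_a\big(U_{0,a}\rho_{y,a}(s)-W_{0,a}\big)-y\big|\le J\big(e^{(3K+1)\xi}-1\big)\le7K\nu\le\kappa.$$
Mixing with $c$ adds at most $\eta J/2=\kappa/2$. Taking the infimum over $\phi^*$ completes the proof. ∎

### A.3 Proof of Proposition 3.4

**Lemma A.1.** For $C_K$ large enough, a split is bad with probability at most $\tau^{2K+1}/8$, for every dataset. In the ideal experiment, $\mathbb P(\|\hat P-P\|>\delta)\le\tau$.

*Proof.* Let $Z_r$ be independent records, with point masses $\delta_{Z_r}$ and weights $w_r$. Put $Z=\|\sum_rw_r(\delta_{Z_r}-\mathbb E\delta_{Z_r})\|$. Symmetrization with random signs $\varepsilon_r$ gives
$$\mathbb Ee^{\lambda Z}\le\mathbb E\exp\Big(2\lambda\Big\|\sum_rw_r\varepsilon_r\delta_{Z_r}\Big\|\Big).$$
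Condition on the records and sort each cell by score. The norm is at most the largest of $8K$ running maxima of signed partial sums, one for each cell, direction and sign. By Lévy's inequality, the exponential moment of each maximum is at most twice that of the full sum. Hence $\mathbb Ee^{\lambda Z}\le16K\exp(2\lambda^2\sum_rw_r^2)$, and
$$\mathbb P(Z>\delta)\le16K\exp\Big(-\delta^2\Big/\Big(8\sum_rw_r^2\Big)\Big). \tag{6}$$

The moment bound, and hence (6), also holds when each client samples a block without replacement (Hoeffding, 1963). Indeed, draw $b$ indices with replacement and complete the distinct ones at random to a set of size $b$. Given this uniform set, each member has expected multiplicity one, and Jensen's inequality applies.

For a fold, $\sum_rw_r^2\le2(m+1)\tau^2$. A union bound shows that a split is bad with probability at most $16K(m+1)(\tau/2)^{C_K^2/(16(m+1))}$. This gives the first claim for large $C_K$. The second is (6) with $\sum_rw_r^2=\tau^2$. ∎

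*Proof of Proposition 3.4.* Condition on the data, and let $q$ be the probability of a bad split. Since $L+1\le4\delta^{-2K-1}$ and $\delta\ge\tau$, Lemma A.1 gives $(L+1)q\le1/2$. The walk has drift at least $1/2$ and cannot overshoot $L$, so $\mathbb EN\le2L$.

At the stopping time $N=L+(L+1)N_b$, and all stopped paths with the same $N_b$ are equally likely. We use the hitting time theorem (van der Hofstad and Keane, 2008). It states that, for a walk with i.i.d. integer steps at most $1$ that is at level $h\ge1$ at time $N$, the conditional probability that this is its first visit is $h/N$.

There are therefore $\frac LN\binom N{N_b}$ stopped paths. A path that starts with a bad split must then climb $2L$, so $\frac{2L}{N-1}\binom{N-1}{N_b-1}$ of them start that way. The ratio of the two counts is $\omega$. Thus $\omega=\mathbb P(\text{first split bad}\mid N_b)$, and $\mathbb E\omega=q$.

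Given the sequence of good and bad outcomes, the candidates have conditional means $\mathbb E[V\mid\text{good}]$ and $\mathbb E[V\mid\text{bad}]$. It follows that $\mathbb E\bar V=\mathbb EV$.

Finally, $\omega\le2/L$ always. Proposition 3.3 gives $V_g\in[0,1]$ and $|\bar V-V_g|\le(2/L)(\delta^{-2K}+1)\le\delta$. The claims about $\hat\phi$ follow from (5). ∎

### A.4 Proof of Theorem 4.1

In the ideal experiment, Propositions 3.2 and 3.4 give zero bias. The real and ideal outputs lie in $[0,1]$ and agree except with probability $\zeta$. Each mean rate therefore changes by at most $\zeta$, which proves part 1.

Suppose the two experiments agree and $\|\hat P-P\|\le\delta$. By Lemma A.1, this has probability at least $1-\tau-\zeta$. Proposition 3.3 applies to every good candidate, and hence to $V_g$ by convexity. Since $|\hat\phi-V_g|\le2\delta$ and $4\delta\le\kappa$, part 2 follows. ∎

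### A.5 Proof of Theorem 4.2

In each group, pick two feature values and call them $0$ and $1$, in increasing order of score. A distribution on these records is a point $\theta$ of a simplex of dimension $4K-1$. Write $p_{y,a}(\theta)$ for its cell masses, and put
$$r_{y,a}=\theta(X=1\mid Y=y,A=a),\qquad J_a=r_{1,a}-r_{0,a}.$$

A classifier is now a vector in $\mathbb R^{2K}$. Let $\gamma(\phi)=\phi(1,1)-\phi(0,1)$ be its slope in group $1$. Let $v$ be the direction that moves mass from $X=0$ to $X=1$ inside the cell $\{Y=1,A=1\}$.

Let $B(\theta)\phi$ be the vector of all $p_{y,a}p_{y,b}(\rho_{y,a}(\phi)-\rho_{y,b}(\phi))$, over the labels $y$ that the criterion constrains. The matrix $B(\theta)$ is a quadratic polynomial in $\theta$.

The proof has three steps. Low-degree polynomials that are fair to high order are rigid (Lemma A.2). A learner with small bias inherits this rigidity on average (Lemmas A.3 and A.4). Accuracy is incompatible with it.

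**Lemma A.2 (Rigidity).** Let $\theta$ have positive cell masses and all $J_a\ne0$. Let $g(u)\in\mathbb R^{2K}$ be a polynomial of degree at most $k$ in a zero-sum perturbation $u$, with $k\ge1$, and suppose that
$$B(\theta+u)g(u)=O(|u|^{k+2}).$$

1. For Equalized Odds and $k<2K$, we have $\gamma(g(0))=0$.
2. For either criterion and $k=m$, we have $\gamma(\partial_vg(0))=0$.

*Proof.* **Coordinates.** With $r_{y,a}$ and $J_a$ evaluated at $\theta$, define the linear forms
$$z_{y,a}=\frac{p_{y,a}(u)}{p_{y,a}(\theta)},\qquad \ell_{y,a}=\frac{u(X=1,Y=y,A=a)-r_{y,a}\,p_{y,a}(u)}{J_a\,p_{y,a}(\theta)}.$$
They are coordinates for $u$, subject only to $\sum p_{y,a}(\theta)z_{y,a}=0$. The direction $v$ changes only $\ell_{1,1}$.

Let $G_a$ be $J_a$ times the slope of $g$ in group $a$. Under $\theta+u$, the rates of $g(u)$ are
$$\rho_{y,a}=O_a+yG_a+\frac{\ell_{y,a}\,G_a}{1+z_{y,a}}, \tag{7}$$
where $O_a$ is a polynomial of degree at most $k$. By hypothesis, for each constrained $y$ these rates agree across groups through order $k+1$.

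Homogenize $G_a$ to degree $k$ with a new variable $h$, and put $t_{y,a}=h+z_{y,a}$. The $2K$ variables $t_{y,a}$ are free coordinates for $(h,z)$. So $G_a$ becomes a form of degree $k$ in the free variables $(t,\ell)$.

Let $E_{y,a}$ denote the substitution $h=-z_{y,a}$, that is, $t_{y',b}\mapsto t_{y',b}-t_{y,a}$. It annihilates a polynomial exactly when $t_{y,a}$ divides that polynomial. Expanding the geometric series in (7), the terms of degree $k+1$ give
$$\ell_{y,a}\,E_{y,a}G_a=\ell_{y,b}\,E_{y,b}G_b\qquad\text{for all }a,b. \tag{8}$$
Write
$$G_a=\Gamma_a(t)+\sum_{y,b}\ell_{y,b}\,\Gamma_a^{y,b}(t)+O(|\ell|^2),\qquad N_a=\Gamma_a^{1,a}.$$
Part 1 follows from $\Gamma_1=0$, and part 2 from $N_1=0$.

**Equality of Opportunity, $k=1$.** The coefficient of $\ell_{1,1}^2$ in (8) gives $E_{1,1}N_1=0$. Since $N_1$ is a constant, it vanishes.

**Equalized Odds.** By (7), the expressions
$$G_a\Big(1+\frac{\ell_{1,a}}{1+z_{1,a}}-\frac{\ell_{0,a}}{1+z_{0,a}}\Big) \tag{9}$$
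agree across groups through order $k+1$. Setting $\ell=0$ shows that all $\Gamma_a$ equal one form $\Gamma$. The terms of (8) that are linear in $\ell$ give $E_{y,a}\Gamma=0$ for every cell. Hence all $2K$ variables $t_{y,a}$ divide $\Gamma$. If $k<2K$, then $\Gamma=0$, which proves part 1.

Now let $k=2K$. Differentiating (9) in $\ell_{1,b}$ at $\ell=0$ gives $\Gamma_a^{1,b}+\mathbf 1\{a=b\}\,\Gamma/t_{1,b}$, evaluated at $h=1$. These are polynomials of degree at most $k-1$ that agree through order $k$, so they are equal. Thus $\Gamma_a^{1,b}=N_b+\Gamma/t_{1,b}$ for $a\ne b$. In that case $t_{y,a}$ divides $\Gamma/t_{1,b}$. Consequently
$$E_{y,a}\Gamma_a^{1,b}=E_{y,a}N_b\qquad\text{for all }y,a,b.$$
Now compare the terms of (8) that are quadratic in $\ell$.

- The monomial $\ell_{0,a}\ell_{1,b}$ in the equations with $y=0$ gives $E_{0,a}N_b=0$.
- The monomial $\ell_{1,b}^2$ gives $E_{1,b}N_b=0$.
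- For $a\ne b$, the monomial $\ell_{1,a}\ell_{1,b}$ gives $E_{1,a}N_b=E_{1,b}N_a$. If there is a third group, comparison with it shows that both sides vanish.

The form $N_1$ has degree $2K-1$. If $K\ge3$, it is divisible by all $2K$ variables, so it is zero. If $K=2$, then $N_b=c_b\,t_{0,1}t_{0,2}t_{1,b}$ for constants $c_b$, and the last relation reads
$$c_1(t_{0,1}-t_{1,2})(t_{0,2}-t_{1,2})(t_{1,1}-t_{1,2})=c_2(t_{0,1}-t_{1,1})(t_{0,2}-t_{1,1})(t_{1,2}-t_{1,1}).$$
Setting $t_{0,1}=t_{1,1}$ gives $c_1=0$. ∎

Let client $i$ have distribution $\theta_i$, and put $\bar\theta=\sum_i\pi_i\theta_i$. The mean classifier $H(\theta_1,\dots,\theta_S)$ of a learner is a finite sum over datasets. It is therefore a polynomial of degree at most $n_i$ in $\theta_i$. We write $\partial_i^\alpha$ for derivatives in $\theta_i$, and $I_k=\{i:n_i=k\}$.

**Lemma A.3 (Unobserved moments).** Let $\theta_1,\dots,\theta_S$ be independent and uniform on a full-dimensional cube $\mathcal C$ in the simplex. Let $\Psi=b(\bar\theta)\cdot H$, where $b$ is a polynomial vector of degree at most $d$. Suppose $|\Psi|\le\beta$ on $\mathcal C^S$. Then $|\partial_i^\alpha\Psi|\le C\beta$ on $\mathcal C^S$ for all $i\in I_k$ and all $\alpha$. Moreover,
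$$\sum_{i\in I_k}|\mathbb E\,\partial_i^\alpha\Psi|\le C\beta\qquad\text{when }|\alpha|=k+1.$$
The constant depends only on $K$, $k$, $d$ and the side length of $\mathcal C$.

*Proof.* As a polynomial in $\theta_i$, $\Psi$ has degree at most $k+d$. Equivalence of norms on such polynomials gives the first claim.

Fix $|\alpha|=k+1$. By Riesz representation, there is a polynomial $q$ with $\mathbb E[q(\theta_1)\psi(\theta_1)]=\mathbb E[\partial^\alpha\psi(\theta_1)]$ for all polynomials $\psi$ of degree at most $k+d$. In particular, $q$ is orthogonal to all polynomials of degree at most $k$.

Let $\varepsilon_i$ be the sign of $\mathbb E\partial_i^\alpha\Psi$. Tilt the law of $\theta_i$ by the factor $1+\lambda\varepsilon_iq$, for each $i\in I_k$. For $|\lambda|\le1/\sup_{\mathcal C}|q|$, the tilted laws are probability measures whose moments up to order $k$ are unchanged. Let $\varphi(\lambda)$ be the tilted mean of $\Psi$. Then $|\varphi|\le\beta$ on this interval.

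Expand $b(\bar\theta)$ into monomials in the $\theta_i$. Each involves at most $d$ clients. Every other client of $I_k$ enters the corresponding term of $\Psi$ with degree at most $k$, so its tilt has no effect. Hence $\varphi$ is a polynomial of degree at most $d$, whatever the value of $S$, and $|\varphi'(0)|\le C\beta$. Finally,
$$\varphi'(0)=\sum_{i\in I_k}\varepsilon_i\,\mathbb E[q(\theta_i)\Psi]=\sum_{i\in I_k}|\mathbb E\,\partial_i^\alpha\Psi|.\qquad∎$$

For $1\le k\le m$, let $\Lambda_k(g)$ be the linear functional that Lemma A.2 shows to vanish. Define
$$g_i(u)=H(\theta_1,\dots,\theta_i+u/\pi_i,\dots,\theta_S).$$

**Lemma A.4.** There is a nonzero polynomial $w_k$, depending only on $K$, $k$ and the criterion, with the following property. If a learner has bias at most $\beta$ on $\mathcal C^S$, where $\mathcal C$ lies in the interior of the simplex, then
$$\sum_{i\in I_k}\pi_i^{\,k+1}\,\big|\mathbb E[w_k(\bar\theta)\Lambda_k(g_i)]\big|\le C\beta.$$
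The constant depends only on $K$ and the side length of $\mathcal C$.

*Proof.* Consider the linear map that sends the coefficients of $g$ to the derivatives of $B(\theta+u)g(u)$ at $u=0$, up to order $k+1$. Its matrix is polynomial in $\theta$. By Lemma A.2, $\Lambda_k$ lies in its row space for all $\theta$ in an open set. Appending $\Lambda_k$ therefore does not raise the rank over the field of rational functions. Clearing denominators gives a polynomial $w_k\ne0$ and polynomial vectors $b_\alpha$ such that, identically in $\theta$ and $g$,
$$w_k(\theta)\Lambda_k(g)=\sum_{|\alpha|\le k+1}b_\alpha(\theta)\cdot\partial_u^\alpha\big[B(\theta+u)g(u)\big]_{u=0}.$$

Put $\Phi=B(\bar\theta)H$. Its entries are bounded by $\beta$ on $\mathcal C^S$. Applying the identity with $\theta=\bar\theta$ and $g=g_i$ gives
$$\pi_i^{\,k+1}w_k(\bar\theta)\Lambda_k(g_i)=\sum_{|\alpha|\le k+1}\pi_i^{\,k+1-|\alpha|}\;b_\alpha(\bar\theta)\cdot\partial_i^\alpha\Phi.$$
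By the first claim of Lemma A.3, the terms with $|\alpha|\le k$ are $O(\pi_i\beta)$.

Every derivative in $\theta_i$ that falls on $b_\alpha(\bar\theta)$ produces a factor $\pi_i$. For $|\alpha|=k+1$, the Leibniz rule thus gives
$$b_\alpha(\bar\theta)\cdot\partial_i^\alpha\Phi=\partial_i^\alpha\big(b_\alpha(\bar\theta)\cdot\Phi\big)+O(\pi_i\beta).$$
Take expectations and sum the absolute values over $i\in I_k$. The second claim of Lemma A.3 and $\sum_i\pi_i=1$ complete the proof. ∎

*Proof of Theorem 4.2.* **The instance.** Let $\theta^\circ$ have all cell masses $1/(2K)$, with
$$r_{0,K}=1-r_{1,K}=\frac1{4K},\qquad r_{0,a}=1-r_{1,a}=\frac1{8K}\quad(a<K).$$
The rate pairs attainable in group $a$ form the parallelogram with vertices $(0,0)$, $(r_{0,a},r_{1,a})$, $(1,1)$ and $(1-r_{0,a},1-r_{1,a})$. The rates determine the classifier.

Under Equalized Odds, the error is uniquely minimized over the parallelogram of group $K$ at $(r_{0,K},r_{1,K})$. This point is interior to the other parallelograms. So the fair optimum is unique, and its slope in group $1$ is $\gamma^*=J_K/J_1$.

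Under Equality of Opportunity, consider the least error at a common true positive rate $T$. For $T<r_{1,K}$, its derivative is $\frac1{2K}\sum_a(r_{0,a}/r_{1,a}-1)<0$. For $T>r_{1,K}$, its slope is at least $\frac1{2K}(4K-1-K)>0$. So the fair optimum is again unique, and $\gamma^*=r_{1,K}/r_{1,1}$.

These strict inequalities persist on a neighborhood of $\theta^\circ$ where all cell masses are at least $1/(4K)$. On it, the optimum is score-based and smooth in $\theta$, with $\gamma^*>0$ and $\partial_v\gamma^*<0$.

Inside this neighborhood, choose a closed ball $\mathcal B$ on which none of $w_1,\dots,w_m$ vanishes. Choose a cube $\mathcal C$ with center $\mu$, and $t_0>0$, such that $\mathcal C+tv\subset\mathcal B$ for $0\le t\le t_0$. Put
$$e=\tfrac14\min\Big\{\min_{\mathcal B}\gamma^*,\ \ \gamma^*(\mu)-\gamma^*(\mu+t_0v)\Big\}>0.$$
By compactness and uniqueness of the optimum, there is $\epsilon_0>0$ with the following property. For every $\theta\in\mathcal B$, each classifier with disparity and excess risk at most $\epsilon_0$ has slope within $e$ of $\gamma^*(\theta)$.

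If $\beta>\epsilon_0$, both claims hold for any $c_0\le\epsilon_0$. Otherwise,
$$|\gamma(H)-\gamma^*(\bar\theta)|\le e\qquad\text{on }\mathcal B^S. \tag{10}$$

**Part 1.** For $k<2K$, we have $\Lambda_k(g_i)=\gamma(H)\ge3e$. The polynomial $w_k$ has constant sign on $\mathcal B$ and is bounded away from zero there. Lemma A.4 gives $\sum_{i\in I_k}\pi_i^{k+1}\le C\beta$. Sum over $k<2K$.

**Part 2.** Here $\Lambda_m(g_i)=S\,\partial_{i,v}\gamma(H)$, where $\partial_{i,v}$ differentiates in $\theta_i$ along $v$. Draw the $\theta_i$ uniformly from $\mathcal C+tv$, and write $w=w_m$ and $\mu_t=\mu+tv$. Lemma A.4 gives
$$\sum_i\big|\mathbb E[w(\bar\theta)\,\partial_{i,v}\gamma(H)]\big|\le C\beta S^m.$$

Let $\chi(t)=\mathbb E[w(\bar\theta)\gamma(H)]$ and $\bar\gamma(t)=\mathbb E\gamma(H)$. Since $|\gamma(H)|\le1$ and $\mathbb E|\bar\theta-\mu_t|=O(S^{-1/2})$,
$$\chi(t)=w(\mu_t)\bar\gamma(t)+O(S^{-1/2}),\qquad \chi'(t)=\partial_vw(\mu_t)\,\bar\gamma(t)+O(S^{-1/2}+\beta S^m).$$
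The derivative of $\chi(t)/w(\mu_t)$ is therefore $O(S^{-1/2}+\beta S^m)$. Integrating gives
$$|\bar\gamma(0)-\bar\gamma(t_0)|\le C(S^{-1/2}+\beta S^m).$$
By (10), the left side is at least $2e-O(S^{-1/2})$. For $S\ge S_0$, this forces $\beta\ge c_0S^{-m}$. ∎

### A.6 Proof of Theorem 4.3

The lower bounds are Theorem 4.2. For a balanced design with $k\le m$, the condition $\sigma\le\sigma_0$ implies $S\ge S_0$ once $\sigma_0$ is small.

For the upper bounds, note that $\tau^2\le\sigma^2+1/M$ and
$$\zeta\le M^{m+1}\sum_{i:\,n_i\le m}\pi_i^{\,n_i+1}\le mM^{m+1}\sigma^2.$$
By Theorem 4.1, the expected excess risk is at most $5\kappa+\tau+\zeta$. Choose $M$ large and then $\sigma_0$ small, so that this is at most $\epsilon$. The bias is at most $2\zeta$, so $C=2M^{m+1}$ works. ∎

### A.7 Proof of Theorem 4.4

For the first claim, let $X$ be constant and let $A$ be uniform and independent of $Y$. Take $P_i(Y=1)=\frac12\pm d_i$, with one sign for all clients and $d_i=\pi_i/(8n_i\sigma)\le1/8$. The mixtures have $P(Y=1)=\frac12\pm\sigma/8$.

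The Kullback–Leibler divergence between the two data laws is at most $18\sum_in_id_i^2=18/64$. By Pinsker's inequality, their total variation distance is at most $3/8$. The excess risk is $\sigma/4$ times the probability of predicting the less likely label. Under one of the two laws it is at least $\frac\sigma4\cdot\frac5{16}>\sigma/13$.

For the second claim we use Chebyshev's extremal inequality: a polynomial of degree at most $d$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|x|)^d$ for $|x|\ge1$.

Take two clients, with $n_1=d\ge2K+1$, $\pi_1=w=6^{-d}/7$ and $n_2=\lceil d/w^2\rceil$. Then $w^2/d\le\sigma^2\le2w^2/d$, so $w$ is at least an absolute constant times $\sigma\sqrt{\log(1/\sigma)}$.

At both clients, let $A$ be uniform and independent of $Y$, with $P_i(Y=1)=1/3$. At client $2$, let $X=0$. At client $1$, let $X=Y$ in groups $a\ge2$, and let $r_{1,1}=(1+t)/2$ and $r_{0,1}=(1-t)/2$ in group $1$, for $t\in[-1,1]$.

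Suppose a zero-bias learner has expected excess risk at most $w/6$ for all $t$. Let $(F,T)$ be the common rates of its mean classifier $H$. Put $q(t)=H(1,2)-H(0,2)$, a polynomial of degree at most $d$. Then
$$T-F=w\,q(t)=wt\,\big(H(1,1)-H(0,1)\big),\qquad R(H)=\tfrac13\big(1-wq(t)+F\big).$$
Since $R^*\le1/3$ and $q\le1$, we have $F\le3w/2$. Thus $H(0,2)=F\le3w$ and $H(0,1)\le F/(1-w)\le3w$. For $t\le0$, it follows that
$$-3w\le-H(0,2)\le q(t)\le|t|\,H(0,1)\le3w.$$
Chebyshev's inequality, rescaled to $[-1,0]$, gives $q(1)\le3w\,6^d=3/7$.

At $t=1$, however, the classifier $\phi=x$ is fair and has error $(1-w)/3$. This forces $q(1)\ge1/2$, a contradiction. ∎

### A.8 Proof of Theorem 5.1

Fix $\theta^\circ\in\mathcal O$ in the interior of the simplex. Let $\theta^\dagger$ have $A$ uniform, $X$ independent of $(A,Y)$, and $P(Y=1\mid A=a)=a/(K+1)$. Put client $i$ at $\theta^\circ+t(\theta^\dagger-\theta^\circ)$ and all other clients at $\theta^\circ$. The clients stay in $\mathcal O$ for $|t|\le t_0$, for some $t_0\in(0,1]$.

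Each quantity
$$\mathbb P(\hat Y=\hat y,Y=1,A=a)\,\mathbb P(\hat Y=\hat y,A=b)-\mathbb P(\hat Y=\hat y,Y=1,A=b)\,\mathbb P(\hat Y=\hat y,A=a)$$
is a polynomial in $t$ of degree at most $2n_i+2$. For $|t|\le t_0$, its absolute value is at most the supremum $\beta$ of the sufficiency bias over these federations. By Chebyshev's inequality, its absolute value at $t=1/\pi_i$ is at most $\beta\,(2/(t_0\pi_i))^{2n_i+2}$.

At $t=1/\pi_i$ the mixture is $\theta^\dagger$. The polynomials there equal
$$\frac{(a-b)\,s_as_b}{K^2(K+1)}\qquad\text{and}\qquad\frac{(a-b)(1-s_a)(1-s_b)}{K^2(K+1)},$$
where $s_a\in\mathbb R$ is the polynomial extension of the selection rate of group $a$. Among three real numbers, two are at least $1/2$ or two are at most $1/2$. One of these values therefore has absolute value at least $1/(4K^2(K+1))$. Comparing the two bounds proves the theorem. ∎
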